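\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TAS}{\mathrm{TAS}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}

\begin{document}
\centerline{\large \bf The Exact Order of Tail Adversarial Stability}
\centerline{\large \bf for Regularly Varying Linear Processes}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
For a linear process with regularly varying innovations, Bai and Zhang bounded the tail adversarial stability (TAS) measure from above. They assumed a density with power decay and a strong summability condition, and conjectured that the latter can be relaxed. We prove two-sided bounds that require neither assumption. These characterize the TAS condition through the marginal distribution, for every tail index. The order of the TAS measure is an explicit function of the coefficients whenever the innovations have a bounded density. The same formula holds for arbitrary innovations, discrete ones included, if the coefficients decay somewhat more slowly than geometrically; for tail index above one, our condition on the decay is best possible. We obtain a necessary and sufficient coefficient condition for TAS, which confirms the conjectured one. Stochastic volatility models and ARMA processes are treated as well.
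\end{abstract}

\section{Introduction}\label{sec:intro}
Limit theorems for tail statistics of a time series need an assumption that limits dependence among extreme observations. The traditional choice is a mixing condition supplemented by an anti-clustering condition; see \citet{DM09} and \citet{KS20}. \citet{Z21} proposed instead to resample a single innovation, in the manner of \citet{W05}, and to ask how likely this is to destroy an exceedance $i$ steps later. The resulting probability $\theta_y(i)$ is the tail adversarial stability (TAS) measure, and summability of $\theta_y(i)^{1/q}$ is the condition $\TAS_q$. This framework has been used for high quantile regression \citep{Z21}, tail autocorrelations \citep{Z22}, tail spectral densities \citep{ZX24} and tail index estimation \citep{C25}.

For linear processes $X_i=\sum_{j\ge0}a_j\epsilon_{i-j}$ with tail index $\nu$, the best result known to us is Theorem 3.9 of \citet{BZ24}. It states that for large $y$,
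\begin{equation}\label{eq:BZ}
\theta_y(i)\le c|a_i|\quad\text{if }\nu>1,\qquad \theta_y(i)\le c|a_i|^\eta\quad\text{if }0<\eta<\nu\le1.
\end{equation}
The theorem assumes that the innovations have a bounded density which is $O(|x|^{-\nu-1+\delta})$ for every $\delta>0$, and that
\begin{equation}\label{eq:BZsum}
\sum_{j\ge0}|a_j|^{\nu/(\nu+2)-\varepsilon}<\infty\quad\text{for some }\varepsilon>0.
\end{equation}
In their Remark 3.11, the authors conjecture that \eqref{eq:BZsum} can be weakened, so that $\TAS_q$ holds under conditions close to those available for stable innovations. They give no lower bound, and discrete innovations are outside their scope. The recent limit theory of \citet{SOS25,SOS26} for extremes of linear processes concerns long memory and also assumes a smooth innovation density.

This article determines the order of $\theta_y(i)$. Theorem \ref{Thm:general} bounds it from both sides by a modulus of continuity of the marginal distribution. No smoothness is assumed, and the coefficients need only be such that the process inherits the tail of its innovations. For $\nu>1$, it follows that \eqref{eq:BZ} holds if and only if the marginal hazard rate is ultimately bounded (Corollary \ref{Cor:general}). Our main result, Theorem \ref{Thm:main}, is the explicit formula
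\begin{equation}\label{eq:intro}
\theta_y(i)\asymp \E\min(1,|a_i\epsilon_0|)+\sup_{z\ge1}\frac{\pr(a_i\epsilon_0>z)}{\pr(|\epsilon_0|>z)}.
\end{equation}
It holds whenever the innovations have a bounded density. It also holds for \emph{every} regularly varying innovation law under a condition on the coefficients, for which $|a_{j+1}/a_j|=1+o(1/\log j)$ is sufficient. Formula \eqref{eq:intro} gives a necessary and sufficient condition for $\TAS_q$ and confirms the conjectured one (Corollary \ref{Cor:main}). Theorem \ref{Thm:sharp} shows that for $\nu>1$ our coefficient condition is the weakest possible among those that depend only on orders of magnitude.

The proof of \citet{BZ24} controls the density of an infinite convolution by an induction over its factors, following \citet{BM09}, and this is where \eqref{eq:BZsum} enters. We bypass that density estimate. The series is split into two independent parts, of which one produces the exceedance and the other provides anti-concentration. When the innovations have no density, the anti-concentration has to come from the coefficients. The closest work on this point is that of \citet{R82,R86}; see Remark \ref{Rem:credit}.

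Section \ref{sec:TAS} recalls the definitions. Section \ref{sec:linear} contains the results on linear processes and their sharpness. Section \ref{sec:vol} treats stochastic volatility models, Section \ref{sec:app} specializes to common coefficient sequences, and Section \ref{sec:con} concludes.

\section{Tail Adversarial Stability}\label{sec:TAS}
Let $X_i=g(e_i,e_{i-1},\ldots)$, where the $e_j$ are independent and identically distributed (i.i.d.), and suppose that $X_0$ is unbounded above. Write $X_i^*$ for the variable obtained from $X_i$ on replacing $e_0$ by an independent copy $e_0^*$. Following \citet{Z21}, put
\[
\theta_y(i)=\sup_{z\ge y}\pr(X_i^*\le z\mid X_i>z),\qquad \Theta_{y,q}=\sum_{i\ge0}\theta_y(i)^{1/q},\quad q>0.
\]
The process satisfies $\TAS_q$ if $\lim_{y\to\infty}\Theta_{y,q}<\infty$. Since $\Theta_{y,q}$ is non-increasing in $y$, this means that $\Theta_{y,q}<\infty$ for some $y>0$.

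We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Positive constants $c$ and $C$ may depend on the process and on fixed parameters such as $y$, but not on running variables such as $i$, $z$ and $h$. The positive and negative parts of $u$ are $u_+$ and $u_-$.

\section{Regularly Varying Linear Processes}\label{sec:linear}
\subsection{Basic Setup}\label{sec:setup}
Let $\epsilon$, $\epsilon^*$ and $\epsilon_j$, $j\in\mathbb Z$, be i.i.d.\ with characteristic function $\varphi$, and let
\begin{equation}\label{eq:linear}
X_i=\sum_{j\ge0}a_j\epsilon_{i-j}.
\end{equation}
Put $X=X_0$, $F(z)=\pr(X\le z)$, $\bF=1-F$ and $\bG(x)=\pr(|\epsilon|>x)$. Three assumptions are in force throughout: the series converges almost surely; infinitely many $a_j$ are nonzero (otherwise $\TAS_q$ is trivial); and
\[
\bG(x)=x^{-\nu}\ell(x),\qquad x>0,
\]
with $\nu>0$ and $\ell$ slowly varying at infinity. In particular $a_j\to0$. We use without comment that $\bG(z/K-K)\lesssim\bG(z)$, $z\in\R$, for any fixed $K\ge1$.

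Most statements also assume that the process inherits the tail of the innovations:
\begin{equation}\label{eq:T}
\bF(z)\asymp\bG(z),\qquad z\in\R.
\end{equation}
This restricts only the behavior as $z\to\infty$. Suppose that
\begin{equation}\label{eq:balance}
p=\lim_{x\to\infty}\frac{\pr(\epsilon>x)}{\bG(x)}\ \text{ exists},\qquad A=\sum_{j\ge0}\{p(a_j)_+^\nu+(1-p)(a_j)_-^\nu\}>0,
\end{equation}
and that
\begin{equation}\label{eq:weak}
\sum_{j\ge0}|a_j|^\delta<\infty\quad\text{for some }\delta\in(0,\nu)\cap(0,1].
\end{equation}
Then the series converges and $\bF(z)/\bG(z)\to A$ \citep[Corollary 4.2.12]{S16}, so \eqref{eq:T} holds. Theorem 3.9 of \citet{BZ24} assumes \eqref{eq:balance}, and \eqref{eq:BZsum} implies \eqref{eq:weak}.

The rate in \eqref{eq:intro} is $\lambda(a_i)$, where
\[
m(a)=\E\min(1,|a\epsilon|),\qquad \lambda(a)=m(a)+\sup_{z\ge1}\frac{\pr(a\epsilon>z)}{\bG(z)}.
\]
The argument $a$ always ranges over a bounded set. Clearly $m(a)\gtrsim|a|$ and $m(a)\ge\bG(1/|a|)$. Karamata's theorem and Potter's bounds \citep[Section 1.5]{BGT89} give
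\begin{equation}\label{eq:rates}
\lambda(a)\asymp m(a)\asymp
\begin{cases}
|a|,&\nu>1,\\
|a|\log(e+1/|a|),&\nu=1\text{ and }\ell\asymp1\text{ at infinity},\\
|a|^\nu,&\nu<1\text{ and }\ell\asymp1\text{ at infinity}.
\end{cases}
\end{equation}
For $\nu\le1$, any $\ell$ and any $\varepsilon\in(0,\nu)$, they give
\begin{equation}\label{eq:rough}
|a|^{\nu+\varepsilon}\lesssim m(a)\le\lambda(a)\lesssim|a|^{\nu-\varepsilon}.
\end{equation}
For fixed $x_0>0$ we also have
\begin{equation}\label{eq:jump}
\pr(a\epsilon>x)\lesssim\lambda(a)\bG(x),\qquad x\ge x_0,
\end{equation}
by definition when $x\ge1$ and by Markov's inequality when $x<1$.

To measure how much randomness the series has at scale $2^{-k}$, define
\[
\kappa(t)=\E\min(1,t^2\epsilon^2),\qquad V_k=\sum_{j:\,|a_j|\le2^{-k}}\kappa(2^ka_j).
\]
The function $\kappa$ is non-decreasing in $|t|$, and $\kappa(ut)\ge u^2\kappa(t)$ for $0\le u\le1$.

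\begin{Ass}\label{Ass}
At least one of the following holds.
\begin{enumerate}[(I)]
\item $\int_\R|\varphi(t)|^r\,dt<\infty$ for some integer $r\ge1$.
\item $\sum_{k\ge1}e^{-tV_k}<\infty$ for every $t>0$.
\item $\nu<1$ and $V_k\to\infty$.
\end{enumerate}
\end{Ass}

\begin{Rem}
By Plancherel's theorem, a bounded innovation density gives (I) with $r=2$, whatever its decay. Cases (II) and (III) involve no smoothness of the innovations. Case (II) holds if $V_k/\log k\to\infty$. This covers $|a_j|\asymp j^{-\zeta}$, and $|a_j|\asymp\exp(-j^{\alpha})$ with $0<\alpha<1$; see Proposition \ref{Pro:ratio}.
\end{Rem}

\subsection{Preparations}
Let $Q(Z,h)=\sup_x\pr(x\le Z\le x+h)$ be L\'evy's concentration function. For a finite set $I$ of indices write $Z_I=\sum_{j\in I}a_j\epsilon_{-j}$, and put
\[
\rho(h)=\inf\{Q(Z_I,h)+Q(Z_J,h):\ I,J\text{ finite and disjoint}\}.
\]
Then $\rho$ is non-decreasing and at most $2$. Fix $M\ge1$ such that
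\[
\pr(|\epsilon|\le M)\ge1/2,\qquad \pr(X<-M)\le1/4.
\]
The first lemma turns anti-concentration into a local tail estimate. It rests on splitting a sum in two, a familiar device in local limit theory.

\begin{Lem}\label{Lem:split}
If $\bF\lesssim\bG$, then $\pr(z<X\le z+h)\lesssim\rho(h)\bG(z)$ for all $z\in\R$ and $h>0$.
\end{Lem}
\begin{proof}
Take disjoint finite sets $I,J$ and a median $\mu$ of $Z_I$. The variables $U=Z_I-\mu$ and $W=X-U$ are independent. Also $Q(W,h)\le Q(Z_J,h)$, because $W$ is the sum of $Z_J$ and an independent variable. Since $U$ has median zero,
\[
\pr(W>x)\le2\bF(x),\qquad \pr(W<-M)\le2\pr(X<-M)\le1/2.
\]
The second bound gives $\pr(U>x)\le2\bF(x-M)$. If $X>z$, then $U$ or $W$ exceeds $z/2$. Conditioning on the one that does, we obtain
\begin{align*}
\pr(z<X\le z+h)&\le\pr(U>z/2)Q(W,h)+\pr(W>z/2)Q(U,h)\\
&\le2\bF(z/2-M)\{Q(Z_I,h)+Q(Z_J,h)\}.
\end{align*}
Now take the infimum over $I$ and $J$.
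\end{proof}

We next estimate $\rho$ without any smoothness assumption. Put
\[
\psi(t)=\tfrac12\{1-|\varphi(t)|^2\}=\tfrac12\E[1-\cos\{t(\epsilon-\epsilon^*)\}].
\]

\begin{Lem}\label{Lem:psi}
There are $t_0\in(0,1]$ and $\gamma>0$ such that $\psi(t)\asymp\kappa(t)$ and $\kappa(t/L)\lesssim L^{-\gamma}\kappa(t)$ for all $|t|\le t_0$ and $L\ge1$.
\end{Lem}
\begin{proof}
We may take $t>0$. Let $H(t)=t^2\E[\epsilon^2;\,2M<|\epsilon|\le1/t]$. For small $t$ we have $H(t)\gtrsim t^2$ and, by regular variation,
\[
H(t)\ge\tfrac14\{\bG(1/(2t))-\bG(1/t)\}\gtrsim\bG(1/t).
\]
Since $\kappa(t)\le4M^2t^2+H(t)+\bG(1/t)$, it follows that $H(t)\ge c\kappa(t)$ on some interval $(0,t_0]$. On this interval $\kappa(t/2)\le\kappa(t)-3H(t)/4\le(1-3c/4)\kappa(t)$. Iteration and monotonicity give the second claim.

The inequality $1-\cos x\le2\min(1,x^2)$ gives $\psi\lesssim\kappa$. Conversely, if $|\epsilon^*|\le M$ and $2M<|\epsilon|\le1/t$, then $t|\epsilon|/2\le t|\epsilon-\epsilon^*|\le2$. As $1-\cos x\ge x^2/4$ for $|x|\le2$, we get $\psi(t)\gtrsim H(t)\gtrsim\kappa(t)$.
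\end{proof}

The following multiscale estimate is the key to Cases (II) and (III).

\begin{Lem}\label{Lem:multi}
There are $c,C>0$, depending only on the law of $\epsilon$, such that
\[
\rho(2^{-k})\le C2^{-k}\exp\Big(C\sum_{l=1}^ke^{-cV_l}\Big),\qquad k\ge0.
\]
\end{Lem}
\begin{proof}
We first note that a non-negative characteristic function $g(t)=\E e^{\mathrm itZ}$ satisfies
\begin{equation}\label{eq:doubling}
\int_{-T}^Tg(t)\,dt\le6L\int_{-T/L}^{T/L}g(t)\,dt,\qquad T>0,\ L\ge1.
\end{equation}
To see this, let $\tau=T/L$ and $\Delta(t)=(1-|t|/\tau)_+$. The Fourier transform $\hat\Delta$ is non-negative, so for every $s$,
\[
\frac12\int_{s-\tau/2}^{s+\tau/2}g\le\int\Delta(t-s)g(t)\,dt=\E[e^{\mathrm isZ}\hat\Delta(Z)]\le\E\hat\Delta(Z)=\int\Delta g\le\int_{-\tau}^\tau g.
\]
At most $3L$ intervals of length $\tau$ are needed to cover $[-T,T]$, which proves \eqref{eq:doubling}.

Fix a finite set $I$. No constant below depends on $I$. Define
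\[
\Psi(t)=\sum_{j\in I}\psi(a_jt),\qquad T_l=t_02^l,\qquad A_l=\int_{-T_l}^{T_l}e^{-\Psi(t)}\,dt.
\]
The inequality of \citet{E68} states that $Q(Z,1/T)\le CT^{-1}\int_{-T}^T|\E e^{\mathrm itZ}|\,dt$ for any $Z$ and $T>0$, with an absolute constant $C$. Since $|\varphi|\le e^{-\psi}$ and $2^{-k}\le1/T_k$, it yields
\begin{equation}\label{eq:esseen}
Q(Z_I,2^{-k})\le C2^{-k}A_k.
\end{equation}

We now compare $A_l$ with $A_{l-1}$. Let $I_l=\{j\in I:|a_j|\le2^{-l}\}$ and
\[
v_l=\sum_{j\in I_l}\kappa(2^la_j),\qquad \Psi_l(t)=\sum_{j\in I_l}\psi(a_jt),\qquad L=2(1+v_l)^{1/\gamma}.
\]
For $j\in I_l$ we have $|a_j|T_l\le t_0$, so Lemma \ref{Lem:psi} applies. If $T_{l-1}\le|t|\le T_l$, then
\[
\Psi_l(t)\ge c\sum_{j\in I_l}\kappa(a_jT_{l-1})\ge c_1v_l.
\]
If $|t|\le T_l/L$, then
\[
\Psi_l(t)\le C\sum_{j\in I_l}\kappa(a_jT_l/L)\le C_1L^{-\gamma}v_l\le C_1.
\]
The function $e^{-\psi}=\exp\{(|\varphi|^2-1)/2\}$ is a compound Poisson characteristic function. Hence $g=e^{-(\Psi-\Psi_l)}$ is a positive characteristic function. Using \eqref{eq:doubling} and $T_l/L\le T_{l-1}$, we find
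\[
A_l-A_{l-1}\le e^{-c_1v_l}\int_{-T_l}^{T_l}g\le6Le^{-c_1v_l}\int_{-T_l/L}^{T_l/L}g\le6Le^{C_1-c_1v_l}A_{l-1}.
\]
Since $L$ grows only polynomially in $v_l$, this gives $A_l\le(1+Ce^{-c_1v_l/2})A_{l-1}$. Together with $A_0\le2$ and \eqref{eq:esseen}, we obtain
\begin{equation}\label{eq:QI}
Q(Z_I,2^{-k})\le C2^{-k}\exp\Big(C\sum_{l=1}^ke^{-c_1v_l/2}\Big).
\end{equation}

Finally, list the nonzero coefficients in order of non-increasing modulus and assign them alternately to two classes. In this order the terms of $V_l$ are non-increasing and at most $1$. Each class therefore contributes at least $(V_l-1)/2$ to $V_l$, for every $l$. Apply \eqref{eq:QI} to finite sets that increase to the two classes, and pass to the limit with $k$ fixed.
\end{proof}

\begin{Rem}\label{Rem:credit}
It is well known that slowly decreasing weights smooth a random series. \citet{R82} gives a criterion for the existence of a density. \citet{R86} obtains a $C^\infty$ density for positive non-increasing weights with $a_n^2\log a_n/\sum_{j>n}a_j^2\to0$, a condition that forces $V_k/k\to\infty$. Lemma \ref{Lem:multi} gives a bounded density already when $V_k/\log k\to\infty$. The gain comes from comparing each dyadic band of frequencies with the integral over all lower frequencies, in place of a pointwise bound on the characteristic function. The compound Poisson majorant is standard in the theory of concentration functions, and \eqref{eq:doubling} is Wiener's argument for positive definite functions \citep[see][]{Sh75}. Summing the roughness of a measure over scales also appears in the work of \citet{K24} on self-similar measures.
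\end{Rem}

We turn to the coupling. When the lag $i$ is understood, write
\[
a=a_i,\qquad \xi=a\epsilon_0,\qquad \xi^*=a\epsilon_0^*,\qquad Y=X_i-\xi,\qquad D_i(z)=\pr(X_i^*\le z<X_i).
\]
The variables $Y,\xi,\xi^*$ are independent, and $Y$ converges in law to $X$ as $i\to\infty$. If $F_Y$ is the distribution function of $Y$, then symmetry in $\xi$ and $\xi^*$ gives
\begin{equation}\label{eq:D}
D_i(z)=\tfrac12\E|F_Y(z-\xi)-F_Y(z-\xi^*)|\le\E|F_Y(z-\xi)-F_Y(z)|.
\end{equation}
Here $|F_Y(z-u)-F_Y(z)|=\pr(z-u_+<Y\le z+u_-)$. Since $|X_i-Y|\le M|a|$ with probability at least $1/2$, independently of $Y$, we deduce that
\begin{equation}\label{eq:basic}
D_i(z)\le\E\min\{1,2\Pi(z,\xi)\},\qquad \Pi(z,u)=\pr(z-u_+-M|a|<X\le z+u_-+M|a|).
\end{equation}

\begin{Lem}\label{Lem:upper}
If $\bF\lesssim\bG$, then for all $z\in\R$ and $i\ge0$,
\[
D_i(z)\lesssim\big[\lambda(a_i)+\E\rho\{|a_i|(|\epsilon|+2M)\}\big]\bG(z).
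\]
\end{Lem}
\begin{proof}
If $a=0$, then $D_i=0$. Otherwise Lemma \ref{Lem:split} gives
\[
\Pi(z,u)\lesssim\rho(|u|+2M|a|)\,\bG(z-u_+-M|a|).
\]
The last factor is $\lesssim\bG(z)$ if $z\le1$, and also if $z>1$ and $u\le z/2$. For $z>1$, the remaining event $\{\xi>z/2\}$ has probability $\lesssim\lambda(a)\bG(z)$ by \eqref{eq:jump}. Insert these bounds in \eqref{eq:basic}.
\end{proof}

The TAS measure will be compared with two moduli of continuity of $F$:
\[
\Omega_y(a)=\sup_{z\ge y}\frac{\E|F(z-a\epsilon)-F(z)|}{\bF(z)},\qquad
\omega_y(h)=\sup_{z\ge y}\frac{F(z+h)-F(z)}{\bF(z)}.
\]
Cutting an interval into pieces of length at most $h$ shows that
\begin{equation}\label{eq:subadd}
\omega_y(th)\le(1+t)\omega_y(h),\qquad t,h>0.
\end{equation}

\begin{Lem}\label{Lem:lower}
Fix $y>0$. If $X$ is unbounded above, then $\theta_y(i)\gtrsim m(a_i)$ and $\Omega_y(a_i)\gtrsim m(a_i)$ for all $i\ge0$. Under \eqref{eq:T}, both bounds hold with $\lambda$ in place of $m$.
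\end{Lem}
\begin{proof}
We treat both quantities at once. Let $(W,\xi')$ be either $(Y,\xi^*)$ or $(X',0)$, where $X'$ is a copy of $X$ independent of $\xi$. Let $P_i(z)$ be the probability that exactly one of $W+\xi$ and $W+\xi'$ exceeds $z$. Then $s_i=\sup_{z\ge y}P_i(z)/\bF(z)$ equals $2\theta_y(i)$ in the first case and $\Omega_y(a_i)$ in the second.

Choose $y'$ with $\pr(y+2<X<y'-2)>0$, and let $\chi(x)=\min\{\max(x,y),y'\}$. By Fubini's theorem,
\begin{equation}\label{eq:clamp}
(y'-y)s_i\ge\int_y^{y'}P_i(z)\,dz=\E|\chi(W+\xi)-\chi(W+\xi')|.
\end{equation}
If $a\ne0$, the event $\{y<W+\xi'<y',\ \xi\ne\xi'\}$ has positive probability, so $s_i>0$. It is therefore enough to consider large $i$. For such $i$ we have $M|a|\le1$ and, by weak convergence, $\pr(y+2<W<y'-2)\ge c$. On the event
\[
\{y+2<W<y'-2,\ |\xi'|\le M|a|,\ |\epsilon_0|>2M\},
\]
the absolute difference in \eqref{eq:clamp} is at least $\min(1,|\xi|/2)$. Hence
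\[
s_i\gtrsim\E[\min(1,|a\epsilon|);\,|\epsilon|>2M]\ge\bG(2M)m(a),
\]
because two non-decreasing functions of $|\epsilon|$ have non-negative covariance.

Now assume \eqref{eq:T}. By tightness, there is $z_1\ge\max(y,2)$ such that $\pr(|W|\le z_1/2)\ge1/2$ for all $i$. For $z\ge z_1$, the event $\{|W|\le z/2,\ |\xi'|\le1,\ \xi>2z\}$ implies $W+\xi'\le z<W+\xi$. Thus
\[
\pr(\xi>2z)\le4s_i\bF(z)\lesssim s_i\bG(2z).
\]
For $1\le x<2z_1$ we have $\pr(\xi>x)\le m(a)\lesssim s_i\bG(x)$. Together these bounds give $\lambda(a)\lesssim s_i$.
\end{proof}

\subsection{Characterization of TAS Condition}
The first theorem does not use Assumption \ref{Ass}.

\begin{Thm}\label{Thm:general}
Suppose that the linear process \eqref{eq:linear} satisfies \eqref{eq:T}. For every fixed $y>0$,
\[
\Omega_{3y}(a_i)\lesssim\theta_y(i)\lesssim\Omega_{y/2}(a_i),\qquad i\ge0.
\]
If $\nu>1$, then also $\omega_{2y}(|a_i|)\lesssim\theta_y(i)\lesssim\omega_{y/2}(|a_i|)$.
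\end{Thm}
\begin{proof}
All these quantities vanish if $a_i=0$. Otherwise they are positive, by Lemma \ref{Lem:lower} and because $X$ is unbounded above. They are finite, since $\E\bF(z-\xi)\le\bF(z/2)+\pr(\xi>z/2)\lesssim\bF(z)$. We may thus assume that $a\ne0$ and that $i$ is large. In particular, we assume $h:=M|a|\le y/4$.

\medskip\noindent$\bullet$ \emph{Upper bounds.}
Let $z\ge y$ and $u\le z/4$, so that $z-u_+-h\ge z/2$. Separating the two end pieces of the interval in \eqref{eq:basic}, we have
\[
\Pi(z,u)\le|F(z-u)-F(z)|+2\omega_{y/2}(h)\bF(z/2).
\]
The event $\{\xi>z/4\}$ is handled by \eqref{eq:jump}. Hence \eqref{eq:basic} and \eqref{eq:subadd} give
\begin{equation}\label{eq:three}
\theta_y(i)\lesssim\lambda(a)+\Omega_y(a)+\omega_{y/2}(|a|).
\end{equation}
The first two terms are $\lesssim\Omega_{y/2}(a)$ by Lemma \ref{Lem:lower}. For the third, note that for every $z$,
\begin{align*}
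\{F(z+|a|)-F(z)\}\pr(\xi<-|a|)&\le\E|F(z-\xi)-F(z)|,\\
\{F(z+|a|)-F(z)\}\pr(\xi>|a|)&\le\E|F(z+|a|-\xi)-F(z+|a|)|.
\end{align*}
Adding these shows that $\bG(1)\omega_{y/2}(|a|)\le2\Omega_{y/2}(a)$. Thus $\theta_y(i)\lesssim\Omega_{y/2}(a)$.

If $\nu>1$, use instead $\Pi(z,u)\le\omega_{y/2}(|u|+2h)\bF(z/2)$. Then \eqref{eq:three} is replaced by
\[
\theta_y(i)\lesssim\lambda(a)+(1+2M+\E|\epsilon|)\,\omega_{y/2}(|a|).
\]
Here $\lambda(a)\lesssim|a|\lesssim\omega_{y/2}(|a|)$, by \eqref{eq:rates} and the bound $0<\omega_{y/2}(1)\le(1+1/|a|)\omega_{y/2}(|a|)$.

\medskip\noindent$\bullet$ \emph{Lower bounds.}
Since $\epsilon$ is unbounded, there is $u_1$ with $p_1:=\pr(\epsilon<u_1)\pr(\epsilon>u_1+1)>0$. Put $w=\max\{au_1,a(u_1+1)\}$, and take $i$ so large that $|w|\le y/2$. The event $\{\xi>w,\ \xi^*<w-|a|\}$ has probability $p_1$ and is independent of $Y$. Consequently
\[
p_1\pr(x<Y\le x+|a|)\le D_i(x+w),\qquad x\in\R.
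\]
Let $z\ge2y$. If $x=z-u$ with $u\le z/4$, then $x+w\ge z/2\ge y$. Conditioning on $\xi$ in $X_i=Y+\xi$ therefore gives
\[
\pr(z<X\le z+|a|)\le\pr(\xi>z/4)+p_1^{-1}\theta_y(i)\bF(z/2).
\]
By \eqref{eq:jump} and Lemma \ref{Lem:lower}, the right side is $\lesssim\theta_y(i)\bF(z)$. Thus, for every $\nu>0$,
\begin{equation}\label{eq:omega}
\omega_{2y}(|a|)\lesssim\theta_y(i).
\end{equation}

Next let $z\ge3y$, and let $\xi''$ be a further independent copy of $\xi$. Since $F(x)=\E F_Y(x-\xi'')$, Jensen's inequality and \eqref{eq:D} give
\[
\E|F(z-\xi)-F(z-\xi^*)|\le2\E D_i(z-\xi'')\le2\pr(\xi>z/2)+2\theta_y(i)\bF(z/2)\lesssim\theta_y(i)\bF(z).
\]
The event $\{|\xi^*|\le h\}$ has probability at least $1/2$ and is independent of $\xi$. On this event, $|F(z-\xi^*)-F(z)|\le F(z+h)-F(z-h)$. Hence
\[
\E|F(z-\xi)-F(z)|\le2\E|F(z-\xi)-F(z-\xi^*)|+\omega_{2y}(2h)\bF(z/2).
\]
In view of \eqref{eq:subadd} and \eqref{eq:omega}, this proves $\Omega_{3y}(a)\lesssim\theta_y(i)$.
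\end{proof}

\begin{Cor}\label{Cor:general}
Assume \eqref{eq:T}. For any $q>0$, $\TAS_q$ holds if and only if $\sum_i\Omega_y(a_i)^{1/q}<\infty$ for some $y>0$. If $\nu>1$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\theta_y(i)\lesssim|a_i|$ for some $y>0$;
\item for some $y>0$, the ratio $\theta_y(i)/|a_i|$ is bounded along an infinite set of $i$ with $a_i\ne0$;
\item on some half-line $(y,\infty)$, $F$ is absolutely continuous and $F'/\bF$ is essentially bounded.
\end{enumerate}
\end{Cor}
\begin{proof}
The first claim is immediate from Theorem \ref{Thm:general}, and (a) clearly implies (b). Under (b), the theorem and \eqref{eq:subadd} give $\omega_{2y}(h)\le C(|a_i|+h)$ for infinitely many $i$. Hence $\omega_{2y}(h)\le Ch$ for all $h>0$, which implies (c). Under (c), $\omega_y(h)\lesssim h$ for large $y$, and the theorem gives (a).
\end{proof}

We can now prove the explicit formula \eqref{eq:intro}.

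\begin{Thm}\label{Thm:main}
Suppose that the linear process \eqref{eq:linear} satisfies \eqref{eq:T} and Assumption \ref{Ass}. Then for every fixed $y>0$,
\[
\theta_y(i)\asymp\lambda(a_i),\qquad i\ge0.
\]
\end{Thm}
\begin{proof}
The lower bound is Lemma \ref{Lem:lower}. For the upper bound we show, using only the half $\bF\lesssim\bG$ of \eqref{eq:T}, that
\begin{equation}\label{eq:global}
D_i(z)\lesssim\lambda(a_i)\bG(z),\qquad z\in\R,\ i\ge0.
\end{equation}
By Lemma \ref{Lem:upper}, it suffices to prove that $\E\rho\{|a|(|\epsilon|+2M)\}\lesssim m(a)$ for $a\ne0$.

\medskip\noindent\emph{Case (I).}
Take disjoint sets $I$ and $J$, each indexing $r$ nonzero coefficients. By H\"older's inequality, $Z_I$ and $Z_J$ have integrable characteristic functions, and hence bounded densities. So $\rho(h)\lesssim\min(1,h)$, and the expectation is $\lesssim m(a)+|a|\lesssim m(a)$.

\medskip\noindent\emph{Case (II).}
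The sum in Lemma \ref{Lem:multi} is bounded in $k$. By monotonicity of $\rho$, we again have $\rho(h)\lesssim\min(1,h)$.

\medskip\noindent\emph{Case (III).}
The sum in Lemma \ref{Lem:multi} is $o(k)$, so $\rho(h)\lesssim\min(1,h^\alpha)$ for any fixed $\alpha\in(\nu,1)$. By Karamata's theorem, the expectation is
\[
\lesssim|a|^\alpha+\E\min(1,|a\epsilon|^\alpha)\lesssim\bG(1/|a|)\le m(a).\qedhere
\]
\end{proof}

\begin{Cor}\label{Cor:main}
Under \eqref{eq:T} and Assumption \ref{Ass}, for every $q>0$,
\begin{equation}\label{eq:iff}
(X_i)\in\TAS_q\quad\Longleftrightarrow\quad\sum_{i\ge0}\lambda(a_i)^{1/q}<\infty.
\end{equation}
For $q>1$, the equivalence remains true with \eqref{eq:balance} assumed in place of \eqref{eq:T}.
\end{Cor}
\begin{proof}
Only the last claim needs an argument. Under \eqref{eq:balance}, some summand of $X$ is unbounded above, and hence so is $X$. By the first part of Lemma \ref{Lem:lower}, either side of \eqref{eq:iff} implies $\sum_im(a_i)^{1/q}<\infty$. As $q>1$, \eqref{eq:rates} and \eqref{eq:rough} then give \eqref{eq:weak}. So either side implies \eqref{eq:T}, and the first claim applies.
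\end{proof}

\begin{Rem}
The hypotheses of \citet[Theorem 3.9]{BZ24} imply \eqref{eq:T} and Case (I). By \eqref{eq:rates} and \eqref{eq:rough}, Theorem \ref{Thm:main} therefore contains that result. In the three cases of \eqref{eq:rates}, criterion \eqref{eq:iff} is the convergence of
\[
\sum_i|a_i|^{1/q},\qquad\sum_i\{|a_i|\log(e+1/|a_i|)\}^{1/q},\qquad\sum_i|a_i|^{\nu/q},
\]
respectively. The first and third are the conditions listed for stable innovations in their Remark 3.11, and the second is weaker than the one listed for $\nu=1$. This proves the part of their conjecture that concerns $\TAS_q$, and shows that these conditions are also necessary.

Both terms of $\lambda$ are needed in general. If $\nu<1$, $0<p<1$ and $\ell(x)\sim(\log x)^b$, then $\lambda(a)\asymp|a|^\nu\{\log(e+1/|a|)\}^{\max(b,0)}$, so the supremum dominates when $b<0$. When $\nu>1$, the term $m(a)$ dominates.
\end{Rem}

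\subsection{Sharpness of the Assumptions}
Call a linear process \emph{similar} to $(X_i)$ if its coefficients satisfy $|\tilde a_j|\asymp|a_j|$, its innovations satisfy $\pr(|\tilde\epsilon|>x)\asymp\bG(x)$, and it obeys the standing assumptions and \eqref{eq:T}. Quantities belonging to such a process carry a tilde.

\begin{Thm}\label{Thm:sharp}
Let $\nu>1$ and $\sum_j|a_j|<\infty$.
\begin{enumerate}[(a)]
\item If Case (II) of Assumption \ref{Ass} holds, then every similar process has $\tilde\theta_y(i)\asymp|a_i|$ for each $y>0$.
\item If Case (II) fails, then there is a similar process with symmetric integer-valued innovations such that, for each $y>0$, $\tilde\theta_y(i)/|a_i|\to\infty$ along the indices with $a_i\ne0$.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) Since $\kappa(t)=\int_0^12u\bG(u/|t|)\,du$, we have $\tilde\kappa\asymp\kappa$. Choose an integer $n\ge0$ with $2^{-n}|a_j|\le|\tilde a_j|\le2^n|a_j|$ for all $j$. Then
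\[
\tilde V_k\gtrsim\sum_{j:\,|a_j|\le2^{-k-n}}\kappa(2^{k-n}a_j)\ge2^{-4n}V_{k+n}.
\]
So the similar process satisfies (II), and Theorem \ref{Thm:main} applies.

(b) As in \citet{Er39}, we examine the characteristic function along a geometric sequence. Choose $t_*>0$ with $\sum_ke^{-t_*V_k}=\infty$, and put $\delta=\min(1/4,t_*/392)$. Let $\tilde a_j$ be the largest integer power of $2$ not exceeding $|a_j|$, with $\tilde a_j=0$ if $a_j=0$. Let $\tilde\epsilon=B\lfloor|\epsilon|\rfloor$, where $B$ is independent of $\epsilon$, takes each of the values $\pm1$ with probability $\delta/2$, and is otherwise zero. Then $\pr(|\tilde\epsilon|>x)\sim\delta\bG(x)$, and \eqref{eq:balance} and \eqref{eq:weak} hold. The resulting process is thus similar to $(X_i)$.

The function $\tilde\varphi$ has period $2\pi$, and
\[
1\ge\tilde\varphi(t)\ge1-2\delta\kappa(t)\ge e^{-4\delta\kappa(t)}.
\]
Let $\Phi(t)=\prod_j\tilde\varphi(\tilde a_jt)$ be the characteristic function of $\tilde X$. Choose $u_0\in(0,1]$ with $\Phi\ge1/2$ on $[0,u_0]$, and consider $t=2\pi2^k+u$ with $k\ge1$ and $0\le u\le u_0$. If $|a_j|\ge2^{-k}$, then $2^k\tilde a_j$ is an integer and $\tilde\varphi(\tilde a_jt)=\tilde\varphi(\tilde a_ju)$. For the other $j$, we use $t\le7\cdot2^k$ to get $\kappa(\tilde a_jt)\le49\kappa(2^ka_j)$. Therefore
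\[
\Phi(2\pi2^k+u)\ge\Phi(u)e^{-196\delta V_k},\qquad\text{and}\qquad\int\Phi^2\ge\frac{u_0}4\sum_{k\ge1}e^{-t_*V_k}=\infty.
\]
By Plancherel's theorem, $\tilde X$ has no bounded density on $\R$.

Suppose that the conclusion fails for some $y$. By Corollary \ref{Cor:general}, $\tilde X$ has a bounded density on some half-line $(y_1,\infty)$. Fix $j$ with $\tilde a_j\ne0$ and an atom $x>y_1$ of $\tilde a_j\tilde\epsilon$, and put $W=\tilde X-\tilde a_j\tilde\epsilon_{-j}$. For Borel sets $E\subset[0,\infty)$,
\[
\pr(\tilde a_j\tilde\epsilon=x)\pr(W\in E)\le\pr(\tilde X\in E+x)\lesssim\mathrm{Leb}(E).
\]
Since $W$ is symmetric, it has a bounded density on $\R$. Then so does $\tilde X$, a contradiction.
\end{proof}

One might hope that sufficiently fast decay of the coefficients gives $\TAS_q$ for all innovations. This is false.

\begin{Pro}\label{Pro:counter}
Let $\epsilon$ be integer-valued, with $\pr(\epsilon>x)/\bG(x)\to p>0$. For any positive sequence $(r_j)$, there are coefficients $0<a_j\le r_j$ such that \eqref{eq:T} holds but $\TAS_q$ fails for every $q>1$.
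\end{Pro}
\begin{proof}
We may assume $r_j\le2^{-j}$, which ensures \eqref{eq:weak} and \eqref{eq:T}. We construct consecutive blocks $I_k$ of $n_k$ indices and set $a_j=b_k$ for $j\in I_k$. Write $U_k=\sum_{j\in I_k}\epsilon_{-j}$. Let $p_*<1$ be the largest point mass of $\epsilon$, and let $c_*=(1-p_*)/2$. Start with $I_0=\{0\}$ and $b_0=r_0$.

Suppose that the blocks before $I_k$ have been chosen. The variable $\sum_{l<k}b_lU_l$ is discrete and unbounded above, so it has an atom $x_k\ge k+1$, of mass $p_k>0$ say. Put $n_k=\lceil p_k^{-k}\rceil$. No point mass of $U_k$ exceeds $p_*$, so there is an integer $s_k$ with $c_*\le\pr(U_k\le s_k)\le1-c_*$. Choose $0<b_k\le\min(b_{k-1},\min_{j\in I_k}r_j)$ so small that
\[
b_k|s_k+1/2|\le1,\qquad\pr(b_k|U_k|>2^{-k-1}b_{k-1})\le2^{-k-1}.
\]
This completes the construction. For $k\ge1$ it gives $\pr(|\sum_{l>k}b_lU_l|<b_k/2)\ge1/2$.

Let $U_k^*$ be $U_k$ with one summand resampled. The inequality of \citet{ES81} bounds the variance of a symmetric function of i.i.d.\ variables by half the sum of its mean squared changes under resampling of one variable. Hence
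\[
c_*^2\le\mathrm{Var}(1_{\{U_k>s_k\}})\le n_k\pr(U_k^*\le s_k<U_k).
\]
Put $z_k=x_k+b_k(s_k+1/2)\ge k$. By independence of the blocks, $D_i(z_k)\ge p_kc_*^2/(2n_k)$ for every $i\in I_k$. For $k\ge\max\{y,1/(q-1)\}$ it follows that
\[
\sum_{i\in I_k}\theta_y(i)^{1/q}\ge(c_*^2p_kn_k^{q-1}/2)^{1/q}\ge(c_*^2/2)^{1/q}.
\]
Thus $\Theta_{y,q}=\infty$ for every $y$.
\end{proof}

\section{A Stochastic Volatility Extension}\label{sec:vol}
\subsection{Model Setup}
Let $R_i=S_iX_i$, where the $S_i$ are i.i.d.\ and independent of $(\epsilon_j)$. The innovations of this process are $e_i=(S_i,\epsilon_i)$, and we denote its TAS measure by $\theta_y^R(i)$. In place of \eqref{eq:T}, assume that
\begin{equation}\label{eq:vol}
\pr(|X|>z)\asymp\bG(z),\qquad0<\pr(|R_0|>z)\lesssim\pr(R_0>z),\qquad z\ge0.
\end{equation}
If both tails of $X$ are of order $\bG$, conditioning on $S_0$ shows that \eqref{eq:vol} holds for \emph{every} law of $S_0$ with $\pr(S_0\ne0)>0$. This is the case under \eqref{eq:balance} and \eqref{eq:weak} with $0<p<1$. In comparison, \citet[Assumption 4.1]{BZ24} require $S_0$ to be regularly varying or to have a moment of order greater than $\nu$. The tail estimates in their Section 4 imply \eqref{eq:vol} in each of their three cases, so the next result contains their Theorem 4.3 at all lags $i\ge1$.

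\subsection{Characterization of TAS Condition}
\begin{Thm}\label{Thm:vol}
Under \eqref{eq:vol} and Assumption \ref{Ass}, for every fixed $y>0$,
\[
m(a_i)\lesssim\theta_y^R(i)\lesssim\lambda(a_i)+\lambda(-a_i),\qquad i\ge1.
\]
In each of the three cases of \eqref{eq:rates}, $(R_i)\in\TAS_q$ if and only if $\sum_im(a_i)^{1/q}<\infty$.
\end{Thm}
\begin{proof}
For $i\ge1$ we have $R_i^*=S_iX_i^*$. Assumption \ref{Ass} does not involve the signs of the coefficients, so \eqref{eq:global} applies to both $(X_i)$ and $(-X_i)$. For $s\ne0$ and $z>0$ it gives
\[
\pr(sX_i^*\le z<sX_i)\lesssim\{\lambda(a_i)+\lambda(-a_i)\}\bG(z/|s|)\lesssim\{\lambda(a_i)+\lambda(-a_i)\}\pr(|sX|>z),
\]
with constants independent of $s$. The left side vanishes for $s=0$. Integrating against the law of $S_0$ and using \eqref{eq:vol} proves the upper bound.

For the lower bound, choose $y'$ and $K>1$ so that $\{y+2<R_0<y'-2,\ 1/K<|S_0|<K\}$ has positive probability. As in \eqref{eq:clamp},
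\[
2(y'-y)\theta_y^R(i)\ge\E|\chi(R_i)-\chi(R_i^*)|.
\]
This is positive when $a_i\ne0$, as the event $\{y<R_i^*<y',\ \epsilon_0\ne\epsilon_0^*\}$ shows. For large $i$ we have $KM|a|\le1$, and the event $\{y+2<S_iY<y'-2,\ 1/K<|S_i|<K\}$ has probability at least $c$. On its intersection with the independent event $\{|\epsilon_0^*|\le M,\ |\epsilon_0|>2M\}$, we have $|\chi(R_i)-\chi(R_i^*)|\ge\min\{1,|\xi|/(2K)\}$. We conclude as in Lemma \ref{Lem:lower}. The last assertion follows from \eqref{eq:rates}.
\end{proof}

\section{Application: Common Coefficient Sequences}\label{sec:app}
In this section the innovations may be discrete, singular or of mixed type.

\subsection{Slowly Decaying Coefficients}
\begin{Pro}\label{Pro:ratio}
Suppose that $|a_j|\asymp b_j>0$ for large $j$. If $b_{j+1}/b_j\to1$, then $V_k\to\infty$. If
\begin{equation}\label{eq:ratio}
b_{j+1}/b_j=1+o(1/\log j),
\end{equation}
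then $V_k/\log k\to\infty$, so Case (II) of Assumption \ref{Ass} holds.
\end{Pro}
\begin{proof}
Let $b_j/K\le|a_j|\le Kb_j$ for $j\ge j_0$, and let $j_k$ be the first $j\ge j_0$ with $2Kb_j\le2^{-k}$. Then $j_k\to\infty$ and $b_{j_k}\sim2^{-k}/(2K)$. For large $k$, each $j\ge j_k$ with $1/2\le b_j/b_{j_k}\le2$ contributes at least $\kappa\{1/(8K^2)\}$ to $V_k$. The number of such $j$ tends to infinity. Under \eqref{eq:ratio}, so does its ratio to $\log j_k$. Finally, $\log b_j=o(j)$, so $j_k\ge k$ for large $k$.
\end{proof}

For $\nu>1$, the $o$ in \eqref{eq:ratio} cannot be replaced by $O$. Indeed, if $a_j=\exp(-j/\log j)$ for $j\ge3$, then $\kappa(t)\lesssim|t|$ gives $V_k=O(\log k)$, and Theorem \ref{Thm:sharp}(b) applies.

Now let $|a_j|\asymp j^{-\zeta}$ and $q>1$, and assume \eqref{eq:balance}. By Corollary \ref{Cor:main}, $\TAS_q$ holds when
\[
\zeta>q/\min(1,\nu)
\]
and fails when $\zeta<q/\min(1,\nu)$. At equality it fails if $\nu\ge1$ or $\ell\asymp1$ at infinity.

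The high quantile theory of \citet{Z21} requires $\TAS_2$. Outside the stable case, \citet[Section 7.1]{BZ24} verify this for $\zeta>\max(2,1+2/\nu)$ under their density bound. The true threshold is $\max(2,2/\nu)$, which is smaller for every $\nu<2$. Likewise, the requirement of \citet{Z22} that $\TAS_q$ hold for some $q>4$ is equivalent to $\zeta>\max(4,4/\nu)$. The other hypotheses of those limit theorems must still be checked separately, and failure of $\TAS_q$ does not by itself rule out a central limit theorem.

\subsection{ARMA Processes and Rapidly Decaying Coefficients}
Geometrically decaying coefficients fall outside Cases (II) and (III), and by Theorem \ref{Thm:sharp} the bound \eqref{eq:BZ} can then fail. The TAS condition nevertheless holds in the usual models.

\begin{Pro}\label{Pro:arma}
Assume \eqref{eq:T}. Suppose that $(X_i)$ is a causal ARMA process, or that $a_j\ne0$ for large $j$ and $\limsup_j|a_{j+1}/a_j|<1$. Then $\theta_y(i)\lesssim e^{-ci}$ for every $y>0$, and $\TAS_q$ holds for all $q>0$.
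\end{Pro}
\begin{proof}
Let $N(h)$ be the greatest length of a chain of coefficients, all of modulus at least $h$, in which each modulus is at most half the preceding one. We claim that
\begin{equation}\label{eq:chain}
\rho(h)\lesssim e^{-cN(h)}.
\end{equation}
Split a longest chain into its odd and even terms. It then suffices to prove $Q(\sum_{l=1}^nb_l\epsilon_l,h)\lesssim e^{-cn}$ when $|b_{l+1}|\le|b_l|/4$ and $|b_n|\ge h$. We use the reduction to coin tossing familiar from the Kolmogorov--Rogozin inequality.

Choose $d>0$ with $p_0:=\pr(d\le|\epsilon-\epsilon^*|\le2d)>0$. Generate each $\epsilon_l$ by drawing two independent copies of $\epsilon$ and selecting one with a fair coin. Call $l$ active if the distance between the two copies lies in $[d,2d]$, and let $n'$ be the number of active indices. Condition on all the copies and on the coins of the inactive indices. Two outcomes of the active coins that first differ at $l$ give sums that differ by at least $d|b_l|-2d|b_l|/3\ge dh/3$. Hence
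\[
Q\Big(\sum_{l=1}^nb_l\epsilon_l,h\Big)\le(1+3/d)\,\E2^{-n'}=(1+3/d)(1-p_0/2)^n,
\]
which proves \eqref{eq:chain}.

In the ARMA case, $|a_j|\lesssim e^{-cj}$, and $a_j=\phi_1a_{j-1}+\cdots+\phi_ra_{j-r}$ for large $j$, with $\phi_r\ne0$. The numbers $u_j=\max(|a_j|,\ldots,|a_{j+r-1}|)$ tend to zero. They are positive for large $j$, since infinitely many coefficients are nonzero. Solving the recursion backwards gives $u_j\le Ku_{j+1}$ for large $j$ and some $K>1$. Thus $[s/K,s]$ contains some $|a_j|$ for every small $s>0$. Taking $s=(2K)^{-l}$ for successive $l$ shows that $N(h)\ge c\log(1/h)-C$. By \eqref{eq:chain} and $\rho\le2$, we have $\rho(h)\lesssim h^\alpha$ for some $0<\alpha<\min(1,\nu)$. Lemma \ref{Lem:upper} now gives $\theta_y(i)\lesssim|a_i|^\alpha$.

In the second case, put $h_i=|a_{\lfloor i/2\rfloor}|$. For large $i$ we have $N(h_i)\ge ci$ and $h_i/|a_i|\ge e^{ci}$. Lemma \ref{Lem:upper} gives
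\[
\theta_y(i)\lesssim\lambda(a_i)+\rho(h_i)+\pr(|\epsilon|+2M>e^{ci}),
\]
and all three terms decay geometrically.
\end{proof}

\section{Conclusion}\label{sec:con}
The TAS measure of a regularly varying linear process is governed by the continuity of the marginal distribution, and its order is never smaller than $\lambda(a_i)$. This order is attained when smoothness is supplied either by the innovations or by the coefficients, and $\TAS_q$ is then equivalent to the convergence of one explicit series. In particular, power-law and ARMA models can be used in the TAS framework with no density assumption on the innovations. When Assumption \ref{Ass} fails, the characterization in Theorem \ref{Thm:general} still applies, but we do not have a formula for the order in terms of the coefficients alone.

\end{document}
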